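# When an Unmatched Backprojector Beats the Transpose: Asymptotic Semi-Convergence Analysis for Parallel-Beam CT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Software for computed tomography (CT) often combines a ray-driven projector with a backprojector that is not its transpose. We determine the effect on the reconstruction for the Landweber-type iteration in two-dimensional parallel-beam CT, with $N\times N$ pixels and with numbers of views and detector cells proportional to $N$. For a class of discretizations that includes the standard pairs, we find the leading terms of the error curve under Gaussian white noise as $N\to\infty$, for up to $N^{1-\gamma}$ iterations. The result covers every object at a fixed noise level, and all noise levels under a source condition. The squared error consists of the iteration error of the continuous problem, a noise term and a ring-artifact term. The last two depend on the backprojector, but not on whether it matches the projector. For the line and Joseph projectors, a nonzero smooth object and noise level $N^{-\alpha}$ with $1/2<\alpha<1$, it follows that with high probability all iterates computed with the exact transpose have error at least $cN^{-1/2}$. The unmatched pixel-driven backprojector gives an error that is smaller by a power of $N$.

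**Key words.** unmatched transpose, semi-convergence, algebraic iterative reconstruction, discretization error, computed tomography

**AMS subject classifications.** 65F10, 65F22, 65R32

## 1. Introduction

Algebraic iterative methods in CT alternate between two operations. The projector $A$ simulates the measurements of an image, and the backprojector $B$ carries a residual back to the image domain. The basic example is the BA Iteration

$$x^{k+1}=x^k+\mu B(b-Ax^k),\qquad x^0=0, \tag{1}$$

where $b$ is the data and $\mu$ is a relaxation parameter. If $B$ is the transpose of $A$, this is Landweber's method. With noisy data the error first decreases and then increases, which is known as semi-convergence [13]. The quality of the method is decided by the lowest point of this curve.

In practice $A$ is usually ray-driven and $B$ is pixel-driven, so the pair is unmatched. Following Zeng and Gullberg [18], Elfving and Hansen [6] characterized the convergence of (1) by the eigenvalues of $BA$. For a general $B$ they bounded the noise error by a multiple of $k$, although their computations suggested $\sqrt k$. In their examples the unmatched pair gave the less accurate reconstruction. The eigenvalue condition often fails for actual software, and shifted iterations [5] and GMRES variants [8] have been proposed as remedies. In this line of work the matched method is the benchmark and the mismatch is a perturbation of it.

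A user, however, wants to know which pair comes closer to the true object, and here the experiments disagree. Some favor matched pairs [1]. On the other hand, the transpose of a ray-driven projector is known to create ring and moiré patterns [4], [18], and some unmatched pairs give better images than matched ones [17]. The closest rigorous work that we know concerns the operators themselves. Bredies and Huber [3] proved norm convergence of the pixel-driven method when the pixels become small relative to the detector cells. Huber [9] proved strong convergence of the ray-driven projector and the pixel-driven backprojector for comparable resolutions. These results do not compare the reconstructions obtained with different pairs.

We make this comparison for two-dimensional parallel-beam CT with $N\times N$ pixels, $M\sim\kappa N$ equispaced views and detector cells comparable to the pixels. Let $A$ be, for instance, the line, Joseph, strip or distance-driven projector, and let the data contain Gaussian white noise of variance $\sigma^2$. For objects $f\ne0$ that satisfy a source condition, which includes all smooth objects, Theorem 8 gives

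$$\|x^k-f\|^2=(1+o(1))\Big(\|e_k\|^2+\frac{\pi^2\nu_B\,\mu^2\sigma^2k^2}{M}+\frac{\Gamma_B(f)}{M}\Big)+o(1/N) \tag{2}$$

with high probability, simultaneously for all $k\le N^{1-\gamma}$. Here $\gamma>0$ is arbitrarily small, $e_k$ is the error of Landweber's method for the continuous noise-free problem, and $\nu_B$ and $\Gamma_B(f)$ are explicit integrals. At a fixed noise level the first two terms suffice and no source condition is needed.

Neither $A$ nor the mismatch appears in (2), and no condition on the eigenvalues of $BA$ is imposed. The constant $\Gamma_B(f)$ measures the ring artifact. It is zero for the pixel-driven backprojector and positive for the transposes of the line and Joseph models. In a range of small noise levels the unmatched pair therefore has a better rate than the matched pair, however the latter is stopped (Theorem 10).

Section 2 estimates the discretization errors and computes the size of the ring artifact. Section 3 treats the noise error and the iteration error, and then compares matched and unmatched pairs. Section 4 evaluates the constants for standard models.

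Our notation is as follows. We write $X\lesssim Y$ if $X\le CY$ for large $N$, with $C$ independent of $N$, $k$ and $\sigma$. All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in the stated range of $k$. The Hilbert–Schmidt norm is $\|\cdot\|_F$, the Fourier transform is $\hat g(\xi)=\int g(z)e^{-2\pi i\xi\cdot z}dz$, and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. Finally,

$$h=1/N,\qquad \eta=h^{1/2}\log^2N .$$

## 2. Perturbation Analysis of the Discretized Operators

We regard both $A$ and $B$ as perturbations of one reference discretization, the strip model.

### 2.1. Projectors and Backprojectors

Divide $\Omega=(-\frac12,\frac12)^2$ into $N^2$ pixels of side $h$, labeled by their centers $p$. Put $\omega=(\cos\theta,\sin\theta)$ and $\omega^\perp=(-\sin\theta,\cos\theta)$. The Radon transform

$$\mathcal Rg(\theta,s)=\int g(s\omega+t\omega^\perp)\,dt$$

maps $L^2(\Omega)$ to $L^2((0,\pi)\times\mathbb R)$, and its Fourier transform in $s$ is $\hat g(\tau\omega)$; see [13]. The operator $K=\mathcal R^*\mathcal R$ is compact and injective, it has the kernel $1/|z-z'|$, and

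$$\langle Kg,g\rangle=\int|\hat g(\xi)|^2\,|\xi|^{-1}d\xi. \tag{3}$$

Since $\xi/|\xi|$ is bounded, $K$ maps $L^2(\Omega)$ boundedly to $H^1(\Omega)$.

The views are $\theta_j=(j-\frac12)\pi/M$, $j=1,\dots,M$, where $M$ is even and $M/N\to\kappa\in(0,\infty)$. Thus no ray runs along a pixel edge. The detector cells have width $dh$ and centers $ldh$, $l\in\mathbb Z$, with $d>0$ fixed.

Put $Rg=(\mathcal Rg(\theta_j,\cdot))_{j=1}^M$. For $y\in L^2(\mathbb R)^M$ and a set $J$ of views, let

$$\|y\|_J^2=\frac\pi M\sum_{j\in J}\|y_j\|^2,\qquad \|y\|_\infty=\max_j\|y_j\|.$$

The data norm $\|y\|$ is obtained when $J$ contains all views. By the Cauchy–Schwarz inequality, $\|Rg\|_\infty\lesssim\|g\|$. Discrete images and data are identified with piecewise constant functions. The orthogonal projections $P$ and $Q$ average over pixels and over detector cells, respectively.

As in [9], a discretization is described by a weight function. A *footprint* is a bounded continuous real function $\varphi(\theta,t)$, defined for $\theta\in(0,\pi)\setminus\{\pi/2\}$, that is even in $t$, vanishes for $t$ outside a fixed interval, and satisfies $\int\varphi\,dt=1$. We also require that its symbol $\hat\varphi(\tau\omega)=\int\varphi(\theta,t)e^{-2\pi i\tau t}dt$ satisfies

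$$|\hat\varphi(\zeta)|\lesssim w(\zeta):=\frac1{(1+|\zeta_1|)(1+|\zeta_2|)}. \tag{4}$$

Note that $|\hat\varphi(\zeta)-1|\lesssim|\zeta|^2$. The associated projector and its adjoint are

$$(A_\varphi x)_{jl}=h\sum_p\varphi\Big(\theta_j,dl-\frac{p\cdot\omega_j}h\Big)x_p,\qquad (A_\varphi^*y)_p=\frac{\pi d}M\sum_{j,l}\varphi\Big(\theta_j,dl-\frac{p\cdot\omega_j}h\Big)y_{jl}, \tag{5}$$

where $x_p$ and $y_{jl}$ are cell averages. So $A_\varphi^*$ is the transposed matrix times a scalar. We take $A=A_{\varphi_A}$ and $B=A_{\varphi_B}^*$ for two fixed footprints, and the pair is matched when $\varphi_A=\varphi_B$.

Two conditions of Strang–Fix type [16] will play different roles. A footprint, or its operator, is called *ray-consistent* if

$$|\hat\varphi(\zeta)|\lesssim w(\zeta)\operatorname{dist}(\zeta,\mathbb Z^2)\qquad\text{for }|\zeta|\ge\tfrac12, \tag{6}$$

and *pixel-consistent* if $d\sum_l\varphi(\theta,dl-t)=1$ for all $\theta$ and $t$. By Poisson summation, the latter means that

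$$\hat\varphi(n\omega/d)=0\qquad\text{for all }\theta\text{ and all integers }n\ne0. \tag{7}$$

Table 1 lists the standard models. The first four symbols contain the factor $\operatorname{sinc}|\zeta|_\infty$, which gives (6). The last three contain $\operatorname{sinc}(d|\zeta|)$, which gives (7).

**Table 1.** *Standard footprints, with $|\zeta|_\infty=\max(|\zeta_1|,|\zeta_2|)$.*

| Model | Symbol | Ray-consistent | Pixel-consistent |
|---|---|---|---|
| Line [15] | $\operatorname{sinc}\zeta_1\operatorname{sinc}\zeta_2$ | yes | no |
| Joseph [10] | $\operatorname{sinc}^2\lvert\zeta\rvert_\infty$ | yes | no |
| Strip | $\operatorname{sinc}\zeta_1\operatorname{sinc}\zeta_2\operatorname{sinc}(d\lvert\zeta\rvert)$ | yes | yes |
| Distance-driven [4] | $\operatorname{sinc}\lvert\zeta\rvert_\infty\operatorname{sinc}(d\lvert\zeta\rvert)$ | yes | yes |
| Pixel-driven | $\operatorname{sinc}^2(d\lvert\zeta\rvert)$ | no | yes |

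### 2.2. The Strip Model

The strip projector is $A_0=QRP$, and we denote its footprint by $\varphi_0$. Our estimates rest on an inequality of large-sieve type, cf. [12].

**Lemma 1.** *If $g\in L^2(\mathbb R^2)$ is supported in $[-1,1]^2$, then*

$$\frac\pi M\sum_j\int\min(1,h|\tau|)\,|\hat g(\tau\omega_j)|^2\,d\tau\lesssim h\|g\|^2. \tag{8}$$

*Proof.* The left-hand side is the integral of $|\hat g|^2$ against a measure carried by $M$ lines. A unit disc centered at distance $r$ from the origin meets $O(1+M/(1+r))$ of these lines, and the weight in the disc is at most $\min(1,h(1+r))$. Hence every unit disc has measure $O(h)$.

Let $\chi\in C_c^\infty$ equal one on $[-1,1]^2$. Then $\hat g=\hat g*\hat\chi$, so $|\hat g|^2\lesssim|\hat g|^2*|\hat\chi|$. Every translate of $|\hat\chi|$ has integral $O(h)$ against the measure, and (8) follows. ∎

Let $\Delta_0$ be the forward difference with step $dh$ in the detector variable. Let $\Delta_1,\Delta_2$ be the forward differences with step $h$ in the two image variables, applied after extension by zero. None of the differences is divided by its step.

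**Proposition 2.** *We have*

$$\|R^*R-K\|+\|A_0^*R-K\|+\|(A_0-QR)K^{1/2}\|\lesssim h, \tag{9}$$

$$\|A_0-R\|+\|\Delta_0R\|\lesssim h^{1/2},\qquad \|\Delta_iK^{1/2}\|\lesssim(h\log N)^{1/2},\quad i=1,2. \tag{10}$$

*Proof.* The form $\langle R^*Rg,g\rangle$ is obtained from $\langle Kg,g\rangle=\iint|\hat g(\tau\omega)|^2d\theta\,d\tau$ by the midpoint rule in $\theta$. By (3) and (8), the region $|\tau|>M/9$ contributes $O(h)\|g\|^2$ to both forms.

For $|\tau|\le M/9$ and real $g$, write

$$|\hat g(\tau\omega)|^2=\iint g(z)g(z')\cos\big(2\pi\tau\,\omega\cdot(z-z')\big)\,dz\,dz'.$$

By the Jacobi–Anger expansion, the quadrature error for the cosine is at most $2\pi\sum_{q\ge1}|J_{2Mq}(r)|$, where $r=2\pi|\tau||z-z'|\le M$. The Bessel functions satisfy $|J_n(r)|\le(r/2)^n/n!\le(e/4)^n$ for $n\ge2M$, so this error is exponentially small. Thus $\|R^*R-K\|\lesssim h$.

Poincaré's inequality gives $\|(I-P)K\|\lesssim h$. Therefore $\|(I-P)K^{1/2}\|$ and $\|R(I-P)\|$ are $O(h^{1/2})$. For a function $y$ of one variable, both $\|(I-Q)y\|^2$ and $\|\Delta_0y\|^2$ are bounded by a constant times $\int\min(1,h|\tau|)^2|\hat y|^2d\tau$. For the former, split $y$ at $|\tau|=1/h$ and use Poincaré's inequality on the low frequencies. So $\|(I-Q)R\|$ and $\|\Delta_0R\|$ are $O(h^{1/2})$ by (8). The estimates for $A_0$ now follow from

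$$A_0-QR=-QR(I-P)(I-P),\qquad A_0^*R=PR^*R-PR^*(I-Q)R .$$

Finally, let $D$ be $\Delta_i$ restricted to the points where both arguments lie in $\Omega$. The $H^1$ bound gives $\|DK^{1/2}\|^2=\|DKD^*\|\lesssim h$. The rest of $\Delta_i$ involves only the boundary layer $\Sigma$ of width $h$, and Schur's test gives

$$\|1_\Sigma K1_\Sigma\|\le\sup_z\int_\Sigma|z-z'|^{-1}dz'\lesssim h\log N.\qquad∎$$

### 2.3. The Deviation from the Strip Model

For an image $x$, put $X(\zeta)=\sum_px_pe^{-2\pi i\zeta\cdot p/h}$. For a measurable symbol $a$ with $|a|\lesssim w$, define

$$(\operatorname{Op}(a)x)_{jl}=h\int a(\tau\omega_j)X(\tau\omega_j)e^{2\pi i\tau dl}\,d\tau .$$

Here we allow complex images on the pixel grid extended within $[-1,1]^2$. Fourier inversion gives $A_\varphi=\operatorname{Op}(\hat\varphi)$. The symbol $a=\hat\varphi-\hat\varphi_0$ of $A_\varphi-A_0$ satisfies

$$|a(\zeta)|\lesssim w(\zeta)\min(1,|\zeta|). \tag{11}$$

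For $m\in\mathbb Z^2$ let $C_m=m+[-\frac12,\frac12)^2$. Let $J(m)$ be the set of views whose line $\mathbb R\omega_j$ meets $C_m\cap\{a\neq0\}$.

**Lemma 3.** *If $a$ satisfies (11), then*

$$\|\operatorname{Op}(a)^*y\|\lesssim h^{1/2}\sum_mw(m)\|y\|_{J(m)},\qquad \sum_{J(m)\ne\emptyset}w(m)\lesssim\log^2N. \tag{12}$$

*Consequently, for every fixed $\vartheta\in(0,1]$,*

$$\|\operatorname{Op}(a)\|\lesssim\eta,\qquad\|\operatorname{Op}(a)^*y\|\lesssim h^{1/2}\|y\|^{1-\vartheta}\|y\|_\infty^\vartheta. \tag{13}$$

*Proof.* With $Y_j(\tau)=\sum_ly_{jl}e^{-2\pi i\tau dl}$ we have

$$\langle\operatorname{Op}(a)x,y\rangle=\frac{\pi d}M\sum_j\int a(\tau\omega_j)\,h^2X(\tau\omega_j)\,\overline{Y_j(\tau)}\,d\tau .$$

Consider the part where $\tau\omega_j\in C_m$. For each $j$ this is an interval of length at most $\sqrt2$, on which $\int|Y_j|^2\lesssim h^{-1}\|y_j\|^2$ by Parseval's identity.

Let $g_m(z)=x_pe^{2\pi im\cdot(z-p)/h}$ on pixel $p$. Then $\|g_m\|\le\|x\|$ and

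$$\hat g_m(\zeta/h)=h^2X(\zeta)\operatorname{sinc}(\zeta_1-m_1)\operatorname{sinc}(\zeta_2-m_2).$$

The two sinc factors are at least $2/\pi$ on $C_m$. Hence (8) and (11) give

$$\frac\pi M\sum_j\int_{\tau\omega_j\in C_m}|a\,h^2X|^2d\tau\lesssim w(m)^2h^2\|x\|^2.$$

The Cauchy–Schwarz inequality and summation over $m$ prove the first part of (12).

The cells with $|m|\le N^2$ contribute $O(\log^2N)$ to the sum of the weights. Each line makes an angle of at least $\pi/(2M)$ with the axes, so $w(m)\lesssim N/|m|^2$ on the other cells that it meets. These contribute $O(1/N)$ per line and $O(1)$ in total. This proves (12) and the first part of (13).

For the last estimate, note that $\#J(m)/M\lesssim(1+|m|)^{-1}+h$. Thus

$$\|y\|_{J(m)}\lesssim\|y\|^{1-\vartheta}\|y\|_\infty^\vartheta\big((1+|m|)^{-\vartheta/2}+h^{\vartheta/2}\big).$$

It remains to use $\sum_mw(m)(1+|m|)^{-\vartheta/2}<\infty$ and $h^{\vartheta/2}\log^2N\lesssim1$. ∎

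The norm bound $\eta$ is the same for all footprints, so it cannot rank them. The differences appear when the operators act on smoother functions.

**Proposition 4.** *Let $\varphi$ be a footprint and put $E=A_\varphi-A_0$.*

1. *If $\varphi$ is ray-consistent, then $\|EK^{1/2}\|\lesssim\eta^2$.*
2. *If $\varphi$ is pixel-consistent, then $\|E^*R\|\lesssim\eta^2$.*
3. *In all cases $E=E_1+E_2$, where $\|E_1^*R\|=o(h^{1/2})$, $\|E_2\|\lesssim\eta$ and $\|E_2K^{1/2}\|\lesssim\eta^2\log N$.*

*Proof.* Let $a=\hat\varphi-\hat\varphi_0$. In case 1 we have

$$|a(\zeta)|\lesssim w(\zeta)\min(1,|\zeta|)\operatorname{dist}(\zeta,\mathbb Z^2). \tag{14}$$

For $r=1,2$ put $D_r=e^{2\pi i\zeta_r}-1$ and $a_r=a\overline{D_r}/(|D_1|^2+|D_2|^2)$. Then $a_r$ satisfies (11) and $a=a_1D_1+a_2D_2$. Since $\Delta_r$ multiplies $X$ by $D_r$, we get $E=\sum_r\operatorname{Op}(a_r)\Delta_rP$. The differences commute with pixel averaging, so (10) and (13) give the claim.

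In case 2, the function $\tau\mapsto a(\tau\omega)$ is the Fourier transform of a function supported in a fixed interval. It therefore equals its convolution with a fixed Schwartz function. Since $w((\tau+\tau')\omega)\le(1+|\tau'|)^2w(\tau\omega)$, its derivative is $O(w(\tau\omega))$. It vanishes on $\mathbb Z/d$, and it is $O(\tau^2)$ at the origin. Hence $a(\tau\omega)=(e^{2\pi id\tau}-1)c(\tau\omega)$ with $c$ satisfying (11). Thus $E=\Delta_0\operatorname{Op}(c)$, and (10) and (13) apply again.

For part 3, let $\epsilon=1/\log N$. Let the symbol of $E_1$ be the restriction of $a$ to the discs of radius $\epsilon$ about the nonzero lattice points. For this symbol $J(0)$ is empty and $\#J(m)/M\lesssim\epsilon/|m|+h$. So (12) gives $\|E_1^*R\|\lesssim h^{1/2}(\epsilon^{1/2}+\eta)$. The remaining symbol satisfies (11), and it satisfies (14) with an extra factor $1/\epsilon$. ∎

### 2.4. The Ring Artifact

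Without pixel-consistency, $E^*Rv$ can be of size $h^{1/2}$. We now find its exact asymptotic norm. For $n\neq0$ put

$$\ell_n=\frac{d\kappa}{\pi|n|},\qquad\Lambda_n(\theta,s)=\ell_n\,\#\{q\in\mathbb Z:\ s\omega+q\ell_n\omega^\perp\in\Omega\}.$$

Thus $\Lambda_n$ is the length of a ray in $\Omega$, measured in steps of $\ell_n$. Define

$$G_\varphi(u)=\pi\sum_{n\ne0}\int_0^\pi\!\!\int|\hat\varphi(n\omega/d)|^2\,\Lambda_n(\theta,s)\,u(\theta,s)^2\,ds\,d\theta. \tag{15}$$

The $\Lambda_n$ are uniformly bounded and $|\hat\varphi(n\omega/d)|\lesssim1/|n|$, so $G_\varphi(u)\lesssim\|u\|^2$.

**Proposition 5.** *For every footprint $\varphi$ and every $v\in L^2(\Omega)$,*

$$M\,\|(A_\varphi-A_0)^*Rv\|^2\to G_\varphi(\mathcal Rv).$$

*Proof.* By (13), the square roots of both sides are seminorms of $v$ bounded by $C\|v\|$. We may therefore take $v\in C_c^\infty(\Omega)$, so that $u=\mathcal Rv$ is smooth.

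*Truncation.* Let $a=\hat\varphi-\hat\varphi_0$ and $a_L(\zeta)=a(\zeta)\chi(|\zeta|/L)$, where $\chi\in C_c^\infty(\mathbb R)$, $0\le\chi\le1$, and $\chi=1$ on $[-1,1]$. By (12),

$$\|\operatorname{Op}(a-a_L)^*Rv\|\lesssim h^{1/2}\Big(\sum_{|m|\ge L-1}w(m)|m|^{-1/2}+\eta\Big).$$

The sum tends to zero as $L\to\infty$. Fix $L$, and let $n,n'$ range over the finitely many nonzero integers with $\chi(|n|/(dL))\neq0$.

Let $\Theta$ consist of $0,\pi/2,\pi$ and all angles such that $|n\omega-dm|=|n'|$ for some such $n,n'$ and some $m\in\mathbb Z^2\setminus\{0\}$. Only finitely many $m$ can occur, and each equation prescribes $m\cdot\omega$. Hence $\Theta$ is finite. Choose a continuous $\psi(\theta)\in[0,1]$ that vanishes near $\Theta$ and equals one outside a small neighborhood of $\Theta$.

By (13) with $\vartheta=\frac12$, replacing $u$ by $\psi u$ changes $\operatorname{Op}(a_L)^*u$ by an arbitrarily small multiple of $h^{1/2}$, once the neighborhood is small and $N$ is large. By dominated convergence in (15), it suffices to prove the limit formula for $\operatorname{Op}(a_L)^*(\psi u)$, with $\hat\varphi(n\omega/d)$ replaced by

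$$c_n(\theta)=\psi(\theta)\,\chi(|n|/(dL))\,\hat\varphi(n\omega/d).$$

*Reduction to a double sum.* The operator $\operatorname{Op}(a_L)^*$ has the form (5), with a weight that decays rapidly in $t$, uniformly in $\theta$. At pixel $p$ we may thus replace the cell averages $u_{jl}$ by $u(\theta_j,p\cdot\omega_j)$, with an error $O(h)$. Apply Poisson summation in $l$, and use $a(0)=0$ and (7) for $\varphi_0$. This gives $\operatorname{Op}(a_L)^*(\psi u)=\rho+O(h)$, where

$$\rho_p=\frac\pi M\sum_{j,n}c_n(\theta_j)\,u(\theta_j,p\cdot\omega_j)\,e^{2\pi in\,p\cdot\omega_j/(dh)} .$$

Therefore

$$\|\rho\|^2=\frac{\pi^2}{M^2}\sum_{n,n'}\sum_{j,j'}c_n(\theta_j)c_{n'}(\theta_{j'})\,I, \tag{16}$$

$$I=h^2\sum_pu(\theta_j,p\cdot\omega_j)\,u(\theta_{j'},p\cdot\omega_{j'})\,e^{2\pi i\zeta\cdot p/h},\qquad\zeta=\frac{n\omega_j-n'\omega_{j'}}d .$$

Summation by parts in each pixel coordinate gives

$$|I|\lesssim\prod_{r=1}^2\big(1+N\operatorname{dist}(\zeta_r,\mathbb Z)\big)^{-1}. \tag{17}$$

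*Terms away from the diagonal.* For angles $\theta,\theta'\in\operatorname{supp}\psi$, the choice of $\Theta$ shows that $\zeta\in\mathbb Z^2$ only if $n=n'$ and $\theta=\theta'$. Fix a small $c>0$, and consider the terms with $n\ne n'$ or $|\theta_j-\theta_{j'}|\ge c$. By compactness, $\operatorname{dist}(\zeta,\mathbb Z^2)$ is bounded below for these terms. Hence

$$|I|\lesssim h\sum_{r=1}^2\big(1+N\operatorname{dist}(\zeta_r,\mathbb Z)\big)^{-1}.$$

The pairs $(\theta,\theta')$ for which $\zeta_1$ or $\zeta_2$ is an integer form a closed null set. Outside any neighborhood of this set the last sum tends to zero uniformly, so its average over $(j,j')$ tends to zero. These terms contribute $o(h)$ to (16).

*Terms near the diagonal.* Let $n=n'$, $j'=j+q$ and $|\theta_j-\theta_{j'}|<c$. The angles stay away from the axes, so for small $c$ both components of $\zeta$ satisfy $h|q|\lesssim|\zeta_r|\le\frac12$. Then (17) gives $|I|\lesssim(1+q^2)^{-1}$.

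If $q$ is fixed and $\theta_j\to\theta$, then $\zeta/h\to-\operatorname{sign}(n)\,q\,\omega^\perp/\ell_n$. Thus the Riemann sum $I$ tends to $\hat H_\theta(\operatorname{sign}(n)\,q/\ell_n)$, where

$$H_\theta(t)=\int u(\theta,s)^2\,1_\Omega(s\omega+t\omega^\perp)\,ds .$$

The function $H_\theta$ is continuous with compact support, and the limits are summable in $q$. Poisson summation therefore yields

$$\sum_q\hat H_\theta(q/\ell_n)=\ell_n\sum_qH_\theta(q\ell_n)=\int\Lambda_nu^2\,ds .$$

Dominated convergence in (16) now gives $M\|\rho\|^2\to\pi\sum_n\iint c_n^2\Lambda_nu^2\,ds\,d\theta$, as required. ∎

## 3. Semi-Convergence Analysis of the BA Iteration

Fix $\gamma\in(0,\frac12)$ and $0<\mu<2/\|K\|$. We assume that $1/\mu$ is not an eigenvalue of $K$, which excludes only finitely many values of $\mu$. The object is a fixed nonzero $f\in L^2(\Omega)$, and constants may depend on it.

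The data are $b=\bar b+\delta b$, where $\bar b=QRf$ contains the exact line integrals averaged over the detector cells. By *white noise of level $\sigma$* we mean that the entries $\delta b_{jl}$ with $|l|dh\le1$ are independent $\mathcal N(0,\sigma^2)$ variables and the others are zero. For large $N$, the operator $B$ reads none of the others.

Let $\bar x^k$ be the iterates (1) for the data $\bar b$. As in [6], the total error is the sum of an iteration error and a noise error:

$$x^k-f=(\bar x^k-f)+S_k\delta b,\qquad S_k=\mu\sum_{j<k}T^jB,\qquad T=I-\mu BA. \tag{18}$$

We will use the identity $I-T^k=S_kA$. By (9), (10) and (13),

$$\|A-R\|+\|B-R^*\|\lesssim\eta,\qquad\|A\|^2\to\|K\|. \tag{19}$$

### 3.1. The Noise Error

Define

$$\nu_B=\frac d\pi\int_0^\pi\!\!\int\varphi_B(\theta,t)^2\,dt\,d\theta,\qquad V_k=\frac{\pi^2\nu_B\,\mu^2\sigma^2k^2}M. \tag{20}$$

**Proposition 6.** *For any two footprints, for $k\le N^{1-\gamma}$ and for all data vectors $y^0,\dots,y^{k-1}$,*

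$$\|T^k\|\lesssim1,\qquad\Big\|\sum_{j<k}T^jBy^j\Big\|^2\lesssim\sum_{j<k}\|y^j\|^2,\qquad\|S_k\|\lesssim\sqrt k. \tag{21}$$

*For white noise of level $\sigma$ we have $\mathbb E\|S_k\delta b\|^2=(1+o(1))V_k$ in the same range.*

*Proof.* By (19) there is a $c>0$ such that, for large $N$,

$$\begin{aligned}\|T^*x\|^2&\le\|x\|^2-\mu(2-\mu\|A\|^2)\|B^*x\|^2+C\eta\|B^*x\|\|x\|\\&\le(1+C'\eta^2)\|x\|^2-c\|B^*x\|^2 .\end{aligned}$$

Since $k\eta^2\to0$, the powers of $T$ are bounded in our range. Apply the inequality to $(T^*)^jx$ and sum over $j<k$. This gives $\sum_{j<k}\|B^*(T^*)^jx\|^2\lesssim\|x\|^2$, and (21) follows by duality.

In orthonormal bases the entries of $A_\varphi$ are $(\pi dh/M)^{1/2}\varphi(\theta_j,dl-p\cdot\omega_j/h)$. The footprints of two pixels at distance $rh$ overlap in $O(M/(1+r))$ views. So the corresponding entry of $A_\varphi^*A_\varphi$ is $O(h/(1+r))$, and $\|A_\varphi^*A_\varphi\|_F^2\lesssim\log N$. Hence $\|AB\|_F^2\le\|A^*A\|_F\|BB^*\|_F\lesssim\log N$, and

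$$\|S_k-\mu kB\|_F=\mu\Big\|\sum_{j<k}S_jAB\Big\|_F\lesssim k^{3/2}(\log N)^{1/2}=o(kN^{1/2}). \tag{22}$$

It remains to evaluate $\|B\|_F$. Put $F(\theta,t)=d\sum_l\varphi_B(\theta,dl-t)^2$. This function is bounded and continuous, and it is $d$-periodic in $t$ with mean $\int\varphi_B^2\,dt$.

Suppose that $(\cos\theta)/d$ is irrational and $\theta_j\to\theta$. Then the numbers $p\cdot\omega_j/h$ become equidistributed modulo $d$ by Weyl's criterion [11], because each Weyl sum contains a bounded geometric sum over the first pixel coordinate. Bounded convergence gives

$$\frac{\|B\|_F^2}N=\frac\pi M\sum_j\frac1{N^2}\sum_pF(\theta_j,p\cdot\omega_j/h)\to\pi\nu_B. \tag{23}$$

Since $\mathbb E\|S_k\delta b\|^2=\sigma^2(\pi dh/M)\|S_k\|_F^2$, the last claim follows from (22) and (23). ∎

So the $\sqrt k$ bound suggested in [6] holds for these unmatched pairs when $k\le N^{1-\gamma}$, with a constant independent of the resolution. For white noise the error in this range is much smaller than that bound, and it grows linearly in $k$.

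### 3.2. The Iteration Error

Landweber's method for the continuous noise-free problem has errors $e_k$ and iterates $f_k$ given by

$$e_k=(I-\mu K)^kf,\qquad f_k=f-e_k=Kv_k,\qquad v_k=\mu\sum_{j<k}e_j .$$

The norms $\|e_k\|$ are positive and decrease to zero. For small noise levels we use the source condition

$$\|e_k\|\lesssim(k+1)^{-\beta}\qquad\text{with some }\beta>\tfrac12. \tag{24}$$

It holds if $f$ is in the range of $K^\beta$, and Lemma 9 below verifies it for all smooth objects. The spectral theorem gives $\|K^{1/2}e_k\|\lesssim(k+1)^{-1/2}\|e_{\lfloor k/2\rfloor}\|$. Together with (9) and (24), this yields

$$\|K^{1/2}e_k\|\lesssim(k+1)^{-\beta-1/2}\ \ (k\ge0),\qquad\|Re_k\|\lesssim(k+1)^{-\beta-1/2}\ \ (k\le N). \tag{25}$$

In particular, $\mathcal Rv_k$ converges to a sinogram $u_f$, the minimum-norm solution of $\mathcal R^*u=f$. The ring constant is

$$\Gamma_B(f)=G_{\varphi_B}(u_f). \tag{26}$$

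**Proposition 7.** *Let $A$ be ray-consistent, let $B$ have any footprint, and let $0\le k\le N^{1-\gamma}$. Then*

$$\|\bar x^k-f_k\|=o\big(\|e_k\|+kh^{1/2}\big). \tag{27}$$

*If (24) holds, then*

$$\|\bar x^k-f\|^2=\|e_k\|^2+\frac{\Gamma_B(f)}M+o\big(\|e_k\|^2+h\big). \tag{28}$$

*If (24) holds and $B$ is pixel-consistent, then*

$$\|\bar x^k-f_k\|\lesssim\eta^2\sqrt k. \tag{29}$$

*Proof.* Subtract the recursions for $\bar x^k$ and $f_k$, and use $B=BQ$. This gives

$$\bar x^k-f_k=\mu\sum_{j<k}T^{k-1-j}\big(B(QR-A)f_j+(BR-K)e_j\big). \tag{30}$$

Put $E=B^*-A_0$. By (9) and part 1 of Proposition 4,

$$\|(QR-A)f_j\|\lesssim\eta^2\|K^{1/2}v_j\|,\qquad\|BR-K-E^*R\|\lesssim h. \tag{31}$$

For general $f$ we have $\|K^{1/2}v_j\|\lesssim\sqrt j$, and (13) gives $\|E^*R\|\lesssim h^{1/2}$. So (21), (30) and (31) imply

$$\|\bar x^k-f_k\|\lesssim\eta^2k+h^{1/2}\sum_{j<k}\|e_j\| .$$

Given $\epsilon>0$, the sum is at most $\epsilon k$ for all $k$ beyond some $k_0$. For $k\le k_0$ the right-hand side is $O(h^{1/2})=o(\|e_k\|)$. This proves (27).

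Now assume (24). Then $\|K^{1/2}v_j\|\lesssim1$ and $\sum_{j<k}\|e_j\|\lesssim\sqrt k$. The same three relations give

$$\bar x^k-f_k=z_k+O(\eta^2\sqrt k),\qquad z_k=\mu\sum_{j<k}T^{k-1-j}E^*Re_j. \tag{32}$$

If $B$ is pixel-consistent, part 2 of Proposition 4 yields (29). In general, the remainder in (32) is $o(h^{1/2})$, and we treat $z_k$ in three steps.

*The artifact is created in the first iterations.* Choose $\vartheta\in(0,1)$ such that $r=(1-\vartheta)(\beta+\frac12)>1$. By (13) and (25), $\|E^*Re_j\|\lesssim h^{1/2}(j+1)^{-r}$. Hence $\|z_k\|\lesssim h^{1/2}$, and the terms with $j\ge k_0$ contribute $O(h^{1/2}k_0^{1-r})$. The same bound shows that $\|E^*Rv_{k_0}\|\lesssim h^{1/2}$ uniformly in $k_0\le N$.

*The later iterations do not remove it.* Split $E=E_1+E_2$ as in Proposition 4. By (9) and (19), $\|Ax\|\le\|K^{1/2}x\|+C\eta\|x\|$, and so $\|AE_2^*\|\lesssim\eta^2\log N$. For $j\le N^{1-\gamma}$ it follows that

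$$\|(I-T^j)E^*R\|\lesssim\|E_1^*R\|+\|S_j\|\,\|AE_2^*\|=o(h^{1/2}).$$

Thus, for fixed $k_0$ and $k\ge k_0$,

$$\bar x^k-f=-e_k+E^*Rv_{k_0}+o(h^{1/2})+O(h^{1/2}k_0^{1-r}). \tag{33}$$

*It does not cancel the error $e_k$.* We have $e_k=K^{1/2}g_k$ with $g_k=\mu\sum_{j\ge k}K^{1/2}e_j$. Each term is $O(\|e_k\|)$ and also obeys (25), so it is $O(\|e_k\|^\vartheta(j+1)^{-r})$. Hence $\|g_k\|\lesssim\|e_k\|^\vartheta$. For fixed $k_0$, Proposition 4 then gives

$$|\langle e_k,E^*Rv_{k_0}\rangle|\le o(h^{1/2})\|e_k\|+O(\eta^2\log N)\|e_k\|^\vartheta=o\big(\|e_k\|^2+h\big).$$

In the last step we used $h\|e_k\|^\vartheta\le h^{\vartheta/2}(h+\|e_k\|^2)$.

Take squared norms in (33) and apply Proposition 5. For $k\ge k_0$,

$$\|\bar x^k-f\|^2=\|e_k\|^2+\frac{G_{\varphi_B}(\mathcal Rv_{k_0})}M+\big(o(1)+O(k_0^{1-r})\big)\big(\|e_k\|^2+h\big).$$

This also holds for $k<k_0$, because $\|e_k\|$ is then bounded below and $\|\bar x^k-f_k\|\to0$. Since $G_{\varphi_B}(\mathcal Rv_{k_0})\to\Gamma_B(f)$ as $k_0\to\infty$, we obtain (28). ∎

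Under (24) we have $\|(A-QR)f\|\lesssim\eta^2$. By (21), the estimates (28) and (29) therefore also hold for the simulated data $\bar b=Af$. The ring term is thus present even when $A$ models the data exactly.

### 3.3. The Total Error

We now combine the two errors for white noise, with $\sigma>0$ and $k\ge1$. In orthonormal coordinates $\delta b=\sigma(\pi dh/M)^{1/2}\xi$, where $\xi$ is a standard Gaussian vector. By (21), the map $\xi\mapsto S_k\delta b$ has norm $O(\sigma h\sqrt k)=O((hV_k)^{1/2})$.

An $L$-Lipschitz function of $\xi$ has variance at most $L^2$, and it deviates from its mean by more than $tL$ with probability at most $2e^{-t^2/2}$; see [2]. Take $t=N^{1/4}$ and use Proposition 6. Outside an event of probability at most $4e^{-\sqrt N/2}$,

$$\|S_k\delta b\|^2=(1+o(1))V_k,\qquad|\langle\bar x^k-f,S_k\delta b\rangle|\lesssim h^{1/4}\|\bar x^k-f\|\,V_k^{1/2}.$$

A union bound over $k$ shows that, with probability tending to one,

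$$\|x^k-f\|^2=(1+o(1))\big(\|\bar x^k-f\|^2+V_k\big)\qquad\text{for all }k\le N^{1-\gamma}.$$

This is trivially true for $k=0$ or $\sigma=0$. Inserting Proposition 7 gives the main result.

**Theorem 8.** *Let $A$ be ray-consistent, let $B$ have any footprint, and let $\delta b$ be white noise of level $\sigma$. Each of the following holds with probability tending to one, simultaneously for $0\le k\le N^{1-\gamma}$.*

1. *If $\sigma>0$ is fixed and $f\in L^2(\Omega)$ is nonzero, then*
$$\|x^k-f\|^2=(1+o(1))\big(\|e_k\|^2+V_k\big).$$
2. *If $f\neq0$ satisfies (24) and $\sigma=\sigma_N\ge0$ is arbitrary, then*
$$\|x^k-f\|^2=(1+o(1))\Big(\|e_k\|^2+V_k+\frac{\Gamma_B(f)}M\Big)+o(1/N).$$
3. *If, in addition to the assumptions of part 2, $B$ is pixel-consistent, then $\Gamma_B(f)=0$ and*
$$\|x^k-f\|=(1+o(1))\big(\|e_k\|^2+V_k\big)^{1/2}+O\big(\sqrt k\,N^{-1}\log^4N\big).$$

Pixel-consistency is also necessary for $\Gamma_B$ to vanish identically. If (7) fails, it fails on an open set of angles. For $f=K1$ the sinogram $u_f$ is the chord length, and (15) is then positive.

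### 3.4. Special Cases

#### 3.4.1. Smooth Objects

The source condition does not require the object to satisfy boundary conditions. We show this by an energy comparison in the spirit of Savaré [14].

**Lemma 9.** *If $f$ is the restriction to $\Omega$ of a function $F\in C_c^\infty(\mathbb R^2)$, then $\|e_k\|\lesssim(k+1)^{-\beta}$ for every $\beta<1$.*

*Proof.* Let $\mathcal H$ be the completion of $L^2(\Omega)$ in the norm $\|g\|_K=\langle Kg,g\rangle^{1/2}$. By (3), its elements are distributions supported in $\overline\Omega$, and $|\langle F,g\rangle|\lesssim\|F\|_{H^1}\|g\|_K$. Let $\psi\in\mathcal H$ represent the functional $g\mapsto\langle F,g\rangle$.

Take a smooth probability density $\chi$ with compact support in $\Omega$. For $0<t\le\frac12$ define

$$\hat g_t(\xi)=\hat\psi((1-t)\xi)\,\hat\chi(t\xi).$$

Since $\Omega$ is convex, $g_t\in L^2(\Omega)$. Moreover $\|g_t\|_K^2\le\|\psi\|_K^2/(1-t)$ and $\langle F,g_t\rangle=\langle F_t,\psi\rangle$, where $F_t(z)=\int F((1-t)z+tz')\chi(z')\,dz'$. Since $\|F_t-F\|_{H^1}\lesssim t$,

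$$\|g_t-\psi\|_K^2=\|g_t\|_K^2-2\langle F,g_t\rangle+\|\psi\|_K^2\lesssim t .$$

Fix $\epsilon>0$. By this estimate, the frequencies $|\xi|\le t^{-1-2\epsilon}$ contribute $O(t^{-2\epsilon})$ to $\|g_t-g_{t/2}\|^2$. The other frequencies contribute $O(1)$, because $\hat\chi$ decays rapidly. Dyadic summation gives $\|g_t\|\lesssim t^{-\epsilon}$.

For $g\in L^2(\Omega)$ we have $|\langle f-Kg_t,g\rangle|\le\|\psi-g_t\|_K\|K^{1/2}g\|$. Apply $(I-\mu K)^k$ to $f=(f-Kg_t)+Kg_t$. The spectral theorem gives $\|e_k\|\lesssim(t/k)^{1/2}+t^{-\epsilon}/k$, and we take $t=1/k$. ∎

#### 3.4.2. Matched Versus Unmatched Pairs

Let $\tilde x^k$ denote the iterates with the exact transpose $A^*$ in place of $B$. Write $\nu_A$ and $\Gamma_A(f)$ for the corresponding constants. In the comparison the matched iteration may run for any number of steps, and it may be stopped with knowledge of the true error.

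**Theorem 10.** *Let $A$ be ray-consistent and let $f\ne0$.*

1. *Let $B$ have any footprint, and fix $\sigma>0$. Compute $x^k$ from data with white noise of variance $\sigma^2$, and $\tilde x^k$ from data with white noise of variance $(\nu_B/\nu_A)\sigma^2$. Then, in probability,*
$$\frac{\min_{k\le N^{1-\gamma}}\|x^k-f\|}{\inf_{k\ge0}\|\tilde x^k-f\|}\to1 .$$
2. *Let $A$ be the line or Joseph projector, let $B$ be pixel-consistent, and let $f$ satisfy (24). Let both iterations use white noise of level $\sigma=cN^{-\alpha}$, where $c>0$ and $1/(2\beta)<\alpha<1$. Put*
$$\lambda=\min\Big\{\frac{2\alpha+1}{2\beta+2},\ \frac2{2\beta+1}\Big\}.$$
*Then $\Gamma_A(f)>0$ and $\beta\lambda>\frac12$, and with probability tending to one*
$$\inf_{k\ge0}\|\tilde x^k-f\|=(1+o(1))\sqrt{\frac{\Gamma_A(f)}M},\qquad\big\|x^{\lceil N^\lambda\rceil}-f\big\|\lesssim N^{-\beta\lambda}\log^4N .$$

*Proof.* In part 2 we choose $\gamma<\min(1-\alpha,1-\lambda,\frac12)$. We first show, in both cases, that the best matched iterate lies in the range of Theorem 8.

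Put $k_1=\lfloor N^{1-\gamma}/4\rfloor$ and $k_2=4k_1$. At these two indices the noise term dominates in Theorem 8. In part 1 it tends to infinity. In part 2 it is much larger than $h$, while $\|e_{k_1}\|^2=o(h)$ because $(1-\gamma)\beta>\frac12$. Hence

$$\|\tilde x^{k_2}-f\|=(4+o(1))\|\tilde x^{k_1}-f\| .$$

Expand $\tilde x^k-\tilde x^{k_1}$ in orthonormal eigenvectors of $A^*A$. For an eigenvalue $s>0$, the coefficient is $(1-\mu s)^{k_1}-(1-\mu s)^k$ times the coefficient of $A^\dagger b$. If $\mu s\le1$, its modulus is nondecreasing for $k\ge k_1$. The components with $\mu s>1$ have total norm at most $\|b\|$ times a factor exponentially small in $k_1$, because $\mu s$ stays away from $2$. Thus, for all $k\ge k_2$,

$$\|\tilde x^k-f\|\ge\|\tilde x^{k_2}-\tilde x^{k_1}\|-\|\tilde x^{k_1}-f\|-o(h)\ge(2-o(1))\|\tilde x^{k_1}-f\| .$$

So the infimum is attained for some $k\le k_2$. Part 1 now follows from part 1 of Theorem 8, since the two iterations have the same $V_k$.

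In part 2, the inequality $\beta\lambda>\frac12$ follows from $2\alpha\beta>1$ and $\beta>\frac12$. For $k=\lceil N^\lambda\rceil$, the quantities $\|e_k\|$, $V_k^{1/2}$ and $h\sqrt k$ are all $O(N^{-\beta\lambda})$. Part 3 of Theorem 8 gives the bound for $x^k$, and part 2 gives

$$\inf_k\|\tilde x^k-f\|^2=\Gamma_A(f)/M+o(h).$$

It remains to show that $\Gamma_A(f)>0$. By Table 1, for all but countably many angles we have $\hat\varphi_A(n\omega/d)\neq0$ for every $n$. On each line that meets $\Omega$ we have $\Lambda_n>0$ for large $|n|$. The sinogram $u_f$ vanishes on all other lines, and $u_f\ne0$ because $\mathcal R^*u_f=f$. Hence (15) is positive. ∎

**Remark 11.** There is a similar separation for deterministic noise. Take $A$, $B$ and $f$ as in part 2, and let $\|\delta b\|\le\delta=N^{-\alpha}$ with $0<\alpha<1$. For $k=\lceil\delta^{-2/(2\beta+1)}\rceil$, the estimates (21), (24) and (29) give

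$$\|x^k-f\|\lesssim k^{-\beta}+\sqrt k\,(\delta+\eta^2)\lesssim\delta^{2\beta/(2\beta+1)} .$$

This is the classical optimal order for the continuous problem [7]. It is $o(N^{-1/2})$ when $\alpha>(2\beta+1)/(4\beta)$, and the matched iteration then fails to attain it. Indeed, white noise of level $\delta/3$ has $\|\delta b\|^2=(2\pi/9+o(1))\delta^2\le\delta^2$ with probability tending to one. By Theorem 10, some admissible perturbation therefore makes every matched iterate have error $\gtrsim N^{-1/2}$.

## 4. Examples

The examples below evaluate our formulas in closed form; we report no simulations.

### 4.1. Fixed Noise Level

By symmetry it suffices to consider $0<\theta\le\pi/4$. The footprint of the line model is a trapezoid with $\int\varphi^2dt=1/\cos\theta-\sin\theta/(3\cos^2\theta)$. The Joseph and pixel-driven footprints are triangles with half-widths $\cos\theta$ and $d$. From (20),

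$$\nu_{\rm line}=\frac{4d}\pi\Big(\log(1+\sqrt2)-\frac{\sqrt2-1}3\Big)\approx0.946\,d,$$

$$\nu_{\rm Joseph}=\frac{8d}{3\pi}\log(1+\sqrt2)\approx0.748\,d,\qquad\nu_{\rm pixel}=\frac23 .$$

Consider the common choice $d=1$ and any nonzero object. By part 1 of Theorem 10, the pixel-driven backprojector asymptotically reaches the best error of the matched line model from data with 42% more noise variance. For the Joseph model the figure is 12%. The advantage is reversed for fine detectors, below $d\approx0.70$ and $d\approx0.89$, respectively.

The matrices in these pairs do not become close entry by entry. The argument for (23) gives

$$\frac{\|A-B^*\|_F^2}{\|A\|_F^2}\to\frac{\iint(\varphi_A-\varphi_B)^2\,dt\,d\theta}{\iint\varphi_A^2\,dt\,d\theta}.$$

For the line and Joseph models, $\int(\varphi_A-\varphi_B)^2dt=(1-\tan\theta)^2/(6\cos\theta)$, and the relative difference tends to $0.2676$. The values measured for ASTRA matrices in [8, Table 6.2] are $0.2648$ for $N=128$ and $0.2685$ for $N=420$.

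### 4.2. Small Noise Level

Let $f$ be any nonzero smooth object, let $A$ be the line or Joseph projector, and let $\sigma=N^{-\alpha}$ with $\frac12<\alpha<1$. By Lemma 9 we may take $\beta$ arbitrarily close to one. For every $d$, every $\kappa$ and every $\epsilon>0$, Theorem 10 then gives the errors in Table 2. The pixel-driven rate is $N^{-2/3+\epsilon}$ once $\alpha\ge5/6$. In contrast, reducing the noise within this range does not improve the leading term for the matched pair.

**Table 2.** *Smallest reconstruction error for a smooth object, with probability tending to one.*

| Backprojector | Error |
|---|---|
| Exact transpose | $(1+o(1))\,(\Gamma_A(f)/\kappa)^{1/2}N^{-1/2}$ |
| Pixel-driven | $O\big(N^{-\min\{(2\alpha+1)/4,\ 2/3\}+\epsilon}\big)$ |

## 5. Conclusion

We determined the asymptotic error curve of the BA Iteration in two-dimensional parallel-beam CT, for ray-consistent projectors and up to $N^{1-\gamma}$ iterations. The backprojector enters through two numbers, the noise constant $\nu_B$ and the ring constant $\Gamma_B(f)$. Whether it matches the projector has no effect to leading order.

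A matched pair can therefore be a good choice, as the strip and distance-driven models are. For the line and Joseph projectors, however, smooth objects and noise levels $N^{-\alpha}$ with $1/2<\alpha<1$, the transpose loses a power of $N$ against the pixel-driven backprojector.

These results are asymptotic, and they do not assert that an unmatched iteration converges as $k\to\infty$. They are compatible with the opposite ranking in the experiment of [6], which used a thresholded transpose and more than a thousand iterations at $N=64$. Unmatched iterations with $k$ of order $N$ or larger, and fan-beam and cone-beam geometries, are not covered.
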